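# ON THE ALMOST SURE UNIQUENESS OF S-ESTIMATES AND M-ESTIMATES OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

Tatsuoka and Tyler (2000) conjectured that S-estimates and constrained M-estimates (CM-estimates) are unique with probability one under every absolutely continuous distribution, even when the corresponding functional is not unique. We show that the conjecture fails in every dimension $p$ for a suitable smooth $\rho$-function, and we prove it under conditions that cover the usual choices. Let $p\ge2$, let $\rho$ be continuous and strictly increasing until it reaches its supremum, and let $n(1-\varepsilon)\ge p+3$, where $\varepsilon$ is the constant in the constraint. Then the S-estimate is almost surely unique, and so are the location and shape of the CM-estimate. The CM scale is unique as well if $\rho'$ is continuous, nonincreasing and log-concave. The proofs rest on a theorem about all lower semicontinuous criteria that are monotone in the Mahalanobis distances.

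We also study large samples without assuming that the functional is unique. For absolutely continuous distributions of full support, changing $o(\sqrt n)$ observations has an effect on the estimated location and shape that vanishes in probability. Under a smoothness condition on either $\rho$ or the density, the S-estimate converges in distribution to a random solution of the population problem. Finally, the S-functional is unique at almost every distribution, in the sense of randomly weighted mixtures.

*Key words and phrases.* Almost sure uniqueness, CM-estimates, Mahalanobis distance, minimum volume ellipsoid, MM-estimates, robustness, S-estimates.

## 1. Introduction and summary

A high breakdown point estimate of multivariate location and scatter is usually the global solution of a nonconvex problem. Two questions of uniqueness therefore arise, one for the functional and one for the estimate. For M-estimates with a geodesically convex criterion both are well understood [Kent and Tyler (1991), Dümbgen, Pauly and Schweizer (2015)], but these estimates have low breakdown points in high dimensions.

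For S-functionals, Davies (1987) treats unimodal elliptical distributions. Tatsuoka and Tyler (2000) treat a class of distributions invariant under permutations and sign changes. The inequalities of Cordero-Erausquin and Rotem (2023) bear on the symmetric log-concave case. All of this work restricts the shape of the distribution. For general distributions, the asymptotic theory takes uniqueness as a hypothesis [Lopuhaä (1989, 2025)].

In Section 5 of their paper, Tatsuoka and Tyler conjecture that no restriction on shape is needed for the estimates. That is, a random sample from any absolutely continuous distribution should almost surely have only one S-estimate and only one CM-estimate. They point to two known cases: the minimum volume ellipsoid (MVE) [Davies (1992)], and large samples when the functional is unique [Kent and Tyler (1996)]. Our goal is to answer this conjecture and to describe the estimates when the functional is not assumed to be unique.

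The closest general result is due to Cox (2020). He proves almost sure uniqueness for criteria that are continuously differentiable in the data, provided that competing minimizers have different gradients with respect to the data. For our criteria this proviso is the main difficulty, and it can fail. We borrow his idea of moving the data along a line, replace differentiability by monotonicity, and use the geometry of ellipsoids to find a suitable line.

Section 2 places the S-, CM- and MM-estimates within a class of monotone criteria. Our main result, Theorem 3.1, concerns this whole class when $p\ge2$. Almost surely, two minimizers that differ in location or shape can be sensitive to at most $p+3$ observations. For a continuous $\rho$ that increases strictly up to its supremum, and for $n(1-\varepsilon)\ge p+3$, this proves the conjecture for S-estimates and for the location and shape of CM-estimates. Under further conditions, Section 3 also treats the CM scale, the MM-estimates and the case $p=1$. In particular, all three estimates based on Tukey's biweight are almost surely unique in every dimension once $n$ exceeds an explicit bound.

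Section 4 concerns large samples from absolutely continuous distributions of full support. It allows discontinuous $\rho$, and so includes the MVE. The probability that changing $k$ observations can move the location or shape by a fixed amount is $O((k+1)/\sqrt n)$. Under a smoothness condition, we identify the limit distribution of the S-estimate. We also show that the S-functional is unique at almost every member of a rich family of mixtures.

Section 5 gives counterexamples to the unrestricted conjecture and notes what is left open. Proofs are collected in the Appendix.

## 2. Classes of estimates

### 2.1. *S-estimates, CM-estimates and MM-estimates*

Let $\Theta$ be the set of pairs $\theta=(\mu,V)$, with $\mu\in\mathbb R^p$ and $V$ positive definite symmetric. Its dimension is $d=p(p+3)/2$. Write $V=\sigma^2\Gamma$ with $\det\Gamma=1$. We call $\tau(\theta)=(\mu,\Gamma)$ the location and shape of $\theta$. For a sample $X=(x_1,\dots,x_n)$, put

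$$q_\theta(x)=(x-\mu)'V^{-1}(x-\mu),\qquad R(X,\theta)=\sum_{i=1}^n\rho(q_\theta(x_i)).$$

The following condition is assumed throughout. It is the condition of Tatsuoka and Tyler, normalized, with left continuity added so that minima are attained.

**CONDITION 2.1.** The function $\rho$ on $[0,\infty)$ is nondecreasing, left continuous and continuous at zero, with $\rho(0)=0$ and $\rho(\infty)=1$.

Some results also require the next condition.

**CONDITION 2.2.** The function $\rho$ is continuous, and it is strictly increasing on $\{s:\rho(s)<1\}$.

Both conditions hold for the biweight, $\rho(s)=1-(1-s)_+^3$, and for $\rho(s)=1-e^{-s}$. The MVE corresponds to the indicator of $(1,\infty)$.

Fix $0<\varepsilon<1$, and call $\theta$ *feasible* if $R(X,\theta)\le n\varepsilon$. An S-estimate minimizes $\det V$ over the feasible $\theta$. A CM-estimate with constant $c>0$ minimizes

$$\frac cn R(X,\theta)+\frac12\log\det V \tag{1}$$

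over the same set. The functionals at a distribution $F$ are obtained by replacing $R/n$ with $E_F\,\rho(q_\theta(x))$.

An M-estimate with auxiliary scale $\sigma$ minimizes $R(X,\theta)$ subject to $\det V=\sigma^{2p}$. For an MM-estimate one takes $\sigma^2=\ell\sigma_0^2(X)$. Here $\ell\ge1$ is a tuning constant, and $\sigma_0(X)$ is the scale of an S-estimate based on a function $\rho_0\ge\rho$ satisfying Condition 2.1. Comparison with that S-estimate shows that every MM-estimate is feasible.

"Almost every sample" refers to Lebesgue measure on $\mathbb R^{np}$. Such statements hold with probability one whenever the observations have a joint density. A sample is in general position if any $p+1$ of its points are affinely independent.

**LEMMA 2.1.** *Let $X$ be in general position and let $n(1-\varepsilon)>p$.*

(a) *For each $C$, the feasible $\theta$ with $\det V\le C$ lie in a compact set, which can be taken to be the same for all samples near $X$. The S-, CM- and MM-estimates exist.*

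(b) *Under Condition 2.2, at every feasible $\theta$ more than $n(1-\varepsilon)$ observations satisfy $\rho(q_\theta(x_i))<1$.*

### 2.2. *Monotone criteria*

In each of these problems, increasing the distance of an observation cannot improve the fit. We take this property as a definition.

**DEFINITION 2.1.** A *monotone criterion* is a function

$$L(X,\theta)=\Phi\big(\theta,q_\theta(x_1),\dots,q_\theta(x_n)\big),$$

where $\Phi:\Theta\times[0,\infty)^n\to(-\infty,\infty]$ is lower semicontinuous and is nondecreasing in each of its last $n$ arguments $s_1,\dots,s_n$. A *solution* at $X$ is a point where $L(X,\cdot)$ attains a finite minimum. Observation $i$ is *active* at $\theta$ if, throughout some neighborhood of $(\theta,q_\theta(x_1),\dots,q_\theta(x_n))$, increasing $s_i$ alone strictly increases every finite value of $\Phi$.

Apart from lower semicontinuity, the dependence on $\theta$ is unrestricted. Penalties and structural constraints on $V$ are therefore allowed.

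The CM-estimates and the M-estimates with a fixed scale fit this definition if we set $\Phi=\infty$ where the constraint fails. For the S-estimates we use the M-scale

$$\sigma^2(s)=\inf\Big\{v>0:\sum_i\rho(s_i/v)\le n\varepsilon\Big\}. \tag{2}$$

Set $\Phi(\theta,s)=\sigma^2(s)$ if $\det V=1$, and $\Phi=\infty$ otherwise. Under the hypotheses of Lemma 2.1 this scale is positive. The S-estimates are then the solutions, with $\Gamma$ multiplied by the minimum value.

**LEMMA 2.2.** *Let $\rho$ be continuous, and let $\theta$ be an S-estimate, a CM-estimate or an M-estimate with fixed scale. Suppose that $q_\theta(x_i)>0$ and that $\rho$ is strictly increasing near $q_\theta(x_i)$. Then observation $i$ is active at the corresponding solution.*

## 3. Uniqueness results for samples

### 3.1. *Location and shape*

Suppose that two solutions $\theta$ and $\tilde\theta$ are tied. We try to break the tie by moving an active observation away from one solution and toward the other. This is possible unless the gradients of $q_\theta$ and $q_{\tilde\theta}$ at that observation point in the same direction, or one of them vanishes.

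The exceptional points typically lie on a rational normal curve. It is the continuation of the ridgeline that Ray and Lindsay (2005) use for normal mixtures. It is classical that $p+3$ points in general position determine such a curve [Harris (1992)], so $p+4$ generic points should not lie on one. The next lemma makes this precise and covers the degenerate cases.

**LEMMA 3.1.** *Let $p\ge2$. There is an open set of samples in general position, whose complement is null, with the following property. Let $G,H:\mathbb R^p\to\mathbb R^p$ be affine maps, with $G$ invertible. If $H(x_i)$ is a scalar multiple of $G(x_i)$ for $p+4$ of the observations, then $H=tG$ for some constant $t$.*

We call these samples *generic*.

**THEOREM 3.1.** *Let $p\ge2$, and let $L$ be a monotone criterion. For almost every sample the following holds. If $\theta=(\mu,V)$ and $\tilde\theta$ are solutions with $\tau(\theta)\ne\tau(\tilde\theta)$, then at most $p+3$ observations are active at $\theta$ or equal to $\mu$.*

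For example, take any elliptical model whose density generator is positive, continuous and strictly decreasing. If $p\ge2$ and $n\ge p+4$, then almost surely all maximum likelihood estimates have the same location and shape. This remains true if the model is wrong or if a lower semicontinuous penalty is added.

### 3.2. *S-estimates and CM-estimates*

Lemmas 2.1 and 2.2 supply the required number of active observations. This gives the positive part of our answer to the conjecture.

**THEOREM 3.2.** *Suppose that $p\ge2$, that Condition 2.2 holds and that $n(1-\varepsilon)\ge p+3$. Then, for almost every sample:*

(a) *There is exactly one S-estimate.*

(b) *All CM-estimates have the same location and shape.*

(c) *If $\rho$ has a continuous, nonincreasing and log-concave derivative, there is exactly one CM-estimate.*

Part (c) applies to the biweight and to $1-e^{-s}$. For $\varepsilon=1/2$, the condition on the sample size is $n\ge2p+6$.

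If $\rho$ is continuously differentiable, every S-estimate solves the equations

$$R(X,\theta)=n\varepsilon,\qquad \partial R(X,\theta)/\partial\tau=0, \tag{3}$$

where $\sigma$ is held fixed in the derivative. Otherwise some point with the same determinant would be strictly feasible, and its scale could be reduced. The equations may have many roots, but Lemma 3.1 also shows that the roots are almost surely regular.

**THEOREM 3.3.** *In addition to the hypotheses of Theorem 3.2(a), let $\rho$ be twice continuously differentiable, with $\rho'>0$ wherever $\rho<1$. For almost every sample, the Jacobian of (3) with respect to $\theta$ is nonsingular at every root. Near almost every sample, the S-estimate is unique and is a continuously differentiable function of the data.*

### 3.3. *MM-estimates and the univariate case*

The MM-estimates need a separate argument, because moving an observation also changes the auxiliary scale.

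**THEOREM 3.4.** (a) *Suppose that $p\ge2$, that $\rho$ satisfies Condition 2.2 and that $n(1-\varepsilon)\ge p+3$. For Lebesgue almost every $\ell\ge1$, the MM-estimate is unique for almost every sample.*

(b) *Let $p\ge1$, let $\rho=\rho_0$ be the biweight and let $n(1-\varepsilon)\ge3d+1$. For every $\ell>1$, the MM-estimate is unique for almost every sample.*

(c) *Let $p=1$, let $\rho$ be the biweight and let $n(1-\varepsilon)\ge6$. The S-estimate and the CM-estimate are unique for almost every sample.*

## 4. Large samples without uniqueness of the functional

In this section $p\ge1$ unless stated otherwise, and Condition 2.2 is not assumed. The observations are independent with distribution $F$.

**CONDITION 4.1.** The distribution $F$ is absolutely continuous, and its support is $\mathbb R^p$.

### 4.1. *Stability and limit distributions*

When the functional has several values, one might expect a few observations to decide which of them the estimate is near. This rarely happens. Consider all samples that differ from $X$ in at most $k$ observations. Let $\mathcal T_{n,k}$ be the set of values $\tau(\theta)$, as $\theta$ ranges over all S-estimates of all these samples.

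**THEOREM 4.1.** *Suppose that Condition 4.1 holds.*

(a) *For each $\delta>0$ there is a constant $C$, not depending on $n$ or $k$, such that*

$$P\{\operatorname{diam}\mathcal T_{n,k}>\delta\}\le C(k+1)/\sqrt n .$$

*The same holds with CM-estimates in place of S-estimates.*

(b) *If $p\ge2$, and $\rho$ is continuous and is strictly increasing on some interval, then the probability that the S-estimate is not unique decreases exponentially in $n$.*

With $k=0$, part (a) is an asymptotic form of the conjecture that holds for every $\rho$ satisfying Condition 2.1. Part (b) covers smooth functions that are flat near zero, such as those considered by Rocke (1996).

To see which solution the sample selects, let $\mathcal M$ be the set of S-functionals at $F$, and put

$$\lambda(\theta)=\frac{d}{dr}E_F\,\rho(rq_\theta(x))\Big|_{r=1}.$$

**THEOREM 4.2.** *Suppose that Condition 4.1 holds, together with one of the following:*

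(i) *$\rho$ is continuously differentiable and $s\rho'(s)$ is bounded.*

(ii) *$\rho(s)=1$ for large $s$, and $F$ has a continuous positive density.*

*Then $\mathcal M$ is nonempty and compact, and there is a continuous centered Gaussian process $Z$ on $\mathcal M$ with*

$$\operatorname{Cov}\{Z(\theta),Z(\tilde\theta)\}=\frac{\operatorname{Cov}_F\{\rho(q_\theta(x)),\rho(q_{\tilde\theta}(x))\}}{\lambda(\theta)\lambda(\tilde\theta)}.$$

*Almost surely $Z$ has a unique minimizer $\theta^*$. Every sequence of S-estimates converges in distribution to $\theta^*$.*

For instance, if $\mathcal M$ has two points, each is selected with limiting probability $1/2$, whether or not a symmetry of $F$ exchanges them.

### 4.2. *Uniqueness at almost every distribution*

Let $H_1,H_2,\dots$ be absolutely continuous distributions such that every point mass is the weak limit of a subsequence. Let $W_1,W_2,\dots$ be independent positive random variables that have densities and an almost surely finite sum. Put

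$$F_W=\sum_jW_jH_j\Big/\sum_jW_j .$$

This distribution satisfies Condition 4.1. For example, $H_1$ may be any absolutely continuous distribution and may carry nearly all of the mass, while the other $H_j$ are the normal distributions with rational parameters.

**THEOREM 4.3.** *For almost every $W$, the S-functional at $F_W$ is unique. Suppose also that $\rho$ is twice continuously differentiable and equals $1$ for large $s$. Then, for almost every $W$, the S-estimates based on samples from $F_W$ are $\sqrt n$ consistent and asymptotically normal.*

## 5. Some comments on nonuniqueness

The conjecture is plausible because a sample from a density should have no symmetries. However, any $p+1$ affinely independent points do have symmetries, since every permutation of them extends to an affine map. Suppose that only these points determine the estimate, and that the best fit treats them unequally. Then the estimate cannot be unique.

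**THEOREM 5.1.** *Let $p\ge1$ and $\varepsilon=1/2$.*

(a) *There is an infinitely differentiable $\rho$ satisfying Condition 2.1 such that, for every odd $n\ge2p+1$, the S-estimate is nonunique on a nonempty open set of samples. The same holds for the CM-estimate if also $n\ge11c$.*

(b) *For $n=2p+1$, such a $\rho$ can be chosen to satisfy Condition 2.2 as well.*

Thus the unrestricted conjecture fails even for normal samples. Neither Condition 2.2 nor the bound on $n$ can be omitted from Theorem 3.2(a).

The restriction $p\ge2$ cannot be omitted either. Let $p=1$, $\rho(s)=\min(\sqrt s,1)$ and $\varepsilon=1/4$. For even $n$, put half of the observations within $0.01$ of each of $-1$ and $1$. At a feasible $\theta$, each cluster contains a point with $|x_i-\mu|\le\sigma/2$. Hence $\sigma\ge1.98$, and $|x_i-\mu|<\sigma$ for all $i$. Feasibility is therefore equivalent to $\sum|x_i-\mu|\le n\sigma/4$, and every $\mu$ between the clusters gives an S-estimate.

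Three smaller questions are not settled here.

1. For $p\ge2$ and $\varepsilon=1/2$, the conclusion of Theorem 3.2(a) can fail at $n=2p+1$ and holds for $n\ge2p+6$. We have not decided the four values in between.
2. We do not know the weakest condition for uniqueness of the CM scale. The population version of this problem is studied by Kent and Tyler (2001).
3. For general $\rho$, we have not excluded exceptional tuning constants in Theorem 3.4(a).

## APPENDIX

We write $q$ and $\tilde q$ for $q_\theta$ and $q_{\tilde\theta}$.

**PROOF OF LEMMA 2.1.** (a) Choose $s_1$ with $(n-p)\rho(s_1)>n\varepsilon$. At a feasible $\theta$, the ellipsoid $\{q\le s_1\}$ contains $p+1$ observations. It therefore contains a ball of fixed radius centered in a fixed bounded set, uniformly for samples near $X$. This bounds the eigenvalues of $V$ from below. The bound on $\det V$ then bounds them from above, and so also bounds $\mu$. Feasible points exist because $\rho$ is continuous at zero. Since $R$ is lower semicontinuous, the minima are attained.

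(b) We have $\sum_i\{1-\rho(q(x_i))\}\ge n(1-\varepsilon)>1$. Each term is at most $1$, and at most one term equals $1$. The number of positive terms therefore exceeds $n(1-\varepsilon)$. □

**PROOF OF LEMMA 2.2.** Only the S-estimate needs an argument. By left continuity, for $v>0$,

$$\sigma^2(s)\le v\quad\Longleftrightarrow\quad\sum_j\rho(s_j/v)\le n\varepsilon. \tag{4}$$

In particular, the M-scale is lower semicontinuous.

Let $s$ be the vector of distances at the solution. Then $s_i/\sigma^2(s)$ lies in an open interval $I$ on which $\rho$ increases strictly. The sum in (4) exceeds $n\varepsilon$ for $v<\sigma^2(s)$ and is less than $n\varepsilon$ for $v>\sigma^2(s)$. For fixed $v$ these strict inequalities persist near $s$, so the M-scale is continuous at $s$.

For $s^*$ near $s$ and $v=\sigma^2(s^*)$, we thus have $s_i^*/v\in I$, and the sum equals $n\varepsilon$. Increasing $s_i^*$ makes the sum exceed $n\varepsilon$. By (4), the scale strictly increases. □

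**PROOF OF LEMMA 3.1.** Label any $p+4$ points of a sample in general position as $z_0,\dots,z_p,y_1,y_2,y_3$. Write $y_l=\sum_jb_{lj}z_j$ with $\sum_jb_{lj}=1$. All the $b_{lj}$ are nonzero. Call the sample generic if the $3\times(p+1)$ matrix $(1/b_{lj})$ has rank $3$ for every such labeling.

For a given labeling, the rank can equal $3$. Indeed, since $p+1\ge3$, we may take a positive matrix of rank $3$, invert its entries and normalize its rows to obtain $(b_{lj})$. Some minor is thus a nonzero rational function of the sample. The generic samples therefore form an open set with null complement.

Suppose that $H(z_j)=t_jG(z_j)$ and $H(y_l)=u_lG(y_l)$. Since both maps are affine,

$$\sum_jb_{lj}(t_j-u_l)G(z_j)=0,\qquad l=1,2,3.$$

The $p+1$ vectors $G(z_j)$ span $\mathbb R^p$. Their linear relations are therefore the multiples of a single vector $\beta$, and so

$$b_{lj}(t_j-u_l)=\alpha_l\beta_j \tag{5}$$

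for some $\alpha_1,\alpha_2,\alpha_3$.

If some $\alpha_l=0$, all the $t_j$ equal one value $t$, and $H=tG$. Assume now that no $\alpha_l$ vanishes. If no $\beta_j$ vanishes either, then

$$1/b_{lj}=(t_j-u_l)/(\alpha_l\beta_j).$$

This matrix has rank at most $2$, which is excluded.

Hence some $\beta_j=0$, and (5) gives $u_1=u_2=u_3=t$, say. For every $j$ with $t_j\ne t$, column $j$ of $(b_{lj})$ is proportional to $\alpha$. If there were two such columns, then $y_1$, $y_2$ and the remaining $p-1$ points $z_j$ would be affinely dependent. Thus $H=tG$ at $p+3$ or more points in general position, and hence everywhere. □

Call an ordered pair of solutions $\theta,\tilde\theta$ at $X$ *separated* if there are a ball $O\ni X$, open sets $U\ni\theta$ and $\tilde U\ni\tilde\theta$, and a rational vector $v\ne0$, for which the following is impossible:

$$\begin{gathered}Y\in O,\qquad Y^+=Y+tv\in O,\qquad t>0,\\ Y\text{ has a solution }\tilde\eta\in\tilde U,\qquad Y^+\text{ has a solution }\eta\in U.\end{gathered}\tag{6}$$

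The next lemma is a version, without derivatives, of the localization in Cox (2020).

**LEMMA A.1.** *For a lower semicontinuous criterion, the samples that have a separated pair of solutions form a null set.*

**PROOF.** The minimum of $L(X,\cdot)$ over a compact set is lower semicontinuous in $X$. The infimum over $\Theta$ is therefore Borel, and so is the set of pairs $(X,\theta)$ in which $\theta$ is a solution.

We may take $O$, $U$ and $\tilde U$ from countable bases. For each admissible choice of $O,U,\tilde U,v$, consider the samples in $O$ that have solutions in both $U$ and $\tilde U$. This set is analytic, and hence Lebesgue measurable. It meets each line parallel to $v$ at most once, so it is null by Fubini's theorem. □

**PROOF OF THEOREM 3.1.** Let $X$ be generic and have no separated pair. Let observation $i$ be active at $\theta$. Suppose that $\nabla q(x_i)$ and $\nabla\tilde q(x_i)$ are nonzero and are not positive multiples of one another. Then some rational $v_i$ satisfies

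$$v_i'\nabla q(x_i)>0>v_i'\nabla\tilde q(x_i).$$

Let $v$ move $x_i$ by $v_i$ and fix the other observations. Choose $O$, $U$ and $\tilde U$ so small that these inequalities, and the activity of observation $i$, persist. If (6) held, we would have

$$L(Y^+,\eta)\le L(Y^+,\tilde\eta)\le L(Y,\tilde\eta)\le L(Y,\eta)<L(Y^+,\eta). \tag{7}$$

The first and third inequalities express optimality. The second follows from monotonicity. The last follows from activity, since $L(Y,\eta)\le L(Y^+,\eta)<\infty$. As (7) is impossible, the pair is separated, contrary to the choice of $X$.

It follows that $\nabla q(x_i)$ is a scalar multiple of $\nabla(q+\tilde q)(x_i)$ at every active observation. This also holds if $x_i=\mu$. The affine map $\nabla(q+\tilde q)$ is invertible. If there were $p+4$ such observations, Lemma 3.1 would give

$$(1-t)V^{-1}(x-\mu)=t\tilde V^{-1}(x-\tilde\mu)\qquad\text{for all }x.$$

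This forces $\mu=\tilde\mu$ and $V\propto\tilde V$, contrary to $\tau(\theta)\ne\tau(\tilde\theta)$. □

**LEMMA A.2.** *Let $\rho$ be continuously differentiable. For almost every $X$ the following holds. If $\theta$ and $\tilde\theta$ are both S-estimates or both CM-estimates, and $\nabla_XR(X,\theta)$ and $\nabla_XR(X,\tilde\theta)$ are nonzero, then these gradients are positive multiples of one another.*

**PROOF.** Use the criterion $\det V$ or (1), extended by $\infty$ off the feasible set. Suppose that the gradients are not positive multiples. Choose a rational direction $v$ along which $R$ increases strictly near $(X,\theta)$ and decreases strictly near $(X,\tilde\theta)$. Then (6) would imply

$$R(Y,\eta)<R(Y^+,\eta)\le n\varepsilon,\qquad R(Y^+,\tilde\eta)<R(Y,\tilde\eta)\le n\varepsilon. \tag{8}$$

Each solution is thus feasible for the other sample. For CM-estimates this gives the contradiction (7). For S-estimates it shows that the two determinants are equal. But $\eta$ is strictly feasible at $Y$, so its scale can be reduced, which contradicts the optimality of $\tilde\eta$. The pair is therefore separated, and Lemma A.1 applies. □

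**PROOF OF THEOREM 3.2.** By Lemmas 2.1 and 2.2, the estimates exist, and at each of them at least $p+4$ observations are active or equal to $\mu$. Theorem 3.1 gives (b). It also gives (a), since all S-estimates have the same determinant.

For (c), suppose that $\theta=(\mu,V)$ and $\tilde\theta=(\mu,V/r)$ are CM-estimates with $r>1$. Write $u=\rho'$ and $s_i=q(x_i)$. Note that $u>0$ exactly where $\rho<1$. The set $J=\{i:s_i>0,\ u(s_i)>0\}$ has at least $p+3$ elements. By Lemma A.2 and the monotonicity of $u$, we may assume that, for some $0<a\le1$,

$$u(rs_i)=a\,u(s_i)\qquad\text{whenever }s_i>0.$$

Suppose that $a=1$. Then $u$ is constant on each interval $[s_i,rs_i]$, so $R(X,(\mu,V/t))$ is affine in $t\in[1,r]$. All these points are feasible, and (1) is strictly convex in $t$. The two endpoints cannot both be minimizers.

Suppose that $a<1$. The function $h=-\log u$ is convex and nondecreasing. As $s$ increases, the interval $[s,rs]$ lengthens and the slope of the chord of $h$ over it does not decrease. Hence $h(rs)-h(s)$ takes each finite positive value at most once. All the $s_i$ with $i\in J$ are therefore equal.

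Since $R(X,\theta)<R(X,\tilde\theta)$, the point $\theta$ is strictly feasible. It is thus stationary for (1), which gives

$$\sum_{i\in J}u(s_i)(x_i-\mu)=0,\qquad V=\frac{2c}{n}\sum_{i\in J}u(s_i)(x_i-\mu)(x_i-\mu)'.$$

So the points indexed by $J$ all have the same Mahalanobis distance with respect to their own mean and covariance matrix. For fixed $J$, this is a system of rational equations in the data. It fails when $p+1$ of the points form a simplex and the others lie at its centroid. It therefore holds only on a null set. □

We next use a standard consequence of Sard's theorem. Let $\Psi(z,\theta)\in\mathbb R^d$ be continuously differentiable on an open subset of $\mathbb R^N\times\Theta$, with $\partial\Psi/\partial z$ of rank $d$ at each zero. Then, for almost every $z$, the matrix $\partial\Psi/\partial\theta$ is nonsingular at every zero of $\Psi(z,\cdot)$. Indeed, the zero set is a $C^1$ manifold of dimension $N$, and the exceptional $z$ are the critical values of its projection onto $\mathbb R^N$.

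**PROOF OF THEOREM 3.3.** Take $\Psi=(R-n\varepsilon,\partial R/\partial\tau)$, with $X$ ranging over the generic samples. Suppose that the rank condition fails at a zero. Then there are a scalar $a$ and a tangent vector $\dot\tau=(\dot\mu,\dot\Gamma)$, not both zero, such that

$$\{a\rho'(q)+\rho''(q)\dot q\}\nabla q+\rho'(q)\nabla\dot q=0$$

at every observation. Here $\dot q$ is the derivative of $q$ in the direction $\dot\tau$.

At least $p+4$ observations have $\rho'(q)>0$. Lemma 3.1 gives $\nabla\dot q=t\nabla q$ identically, so that $\dot\mu=0$ and $\dot\Gamma=-t\Gamma$. Since $\det\Gamma$ is fixed, $t=0$. Then $\dot q=0$, and hence $a=0$, a contradiction. This proves the first assertion.

Now suppose that the S-estimate at $X$ is unique and that its Jacobian is nonsingular. By Lemma 2.1 and the continuity of the M-scale, all S-estimates at $Y$ tend to it as $Y\to X$. They solve (3), so the implicit function theorem completes the proof. □

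**LEMMA A.3.** *Let $P_1,\dots,P_{N+1}$ be polynomials in $(x,a)\in\mathbb R^p\times\mathbb R^N$. For almost every $(x_1,\dots,x_{N+1})$, there is no $a$ such that $P_i(x_i,a)=0$ and $P_i(\cdot,a)\not\equiv0$ for all $i$.*

**PROOF.** Given such an $a$, each $P_i$ has an $x$-derivative, possibly of order zero, that vanishes at $(x_i,a)$ and has a nonzero $x$-gradient there. For each of the finitely many choices of derivatives, these conditions define a manifold of dimension $(N+1)p-1$ in the variables $(x_1,\dots,x_{N+1},a)$. Its projection onto $\mathbb R^{(N+1)p}$ is null. □

**PROOF OF THEOREM 3.4.** (a) Let $\mathcal N$ be the set of $(X,\sigma)$ for which the problem with fixed scale $\sigma$ has two feasible solutions. This set is analytic. By Theorem 3.1 and Lemmas 2.1 and 2.2, its section at each $\sigma$ is null. By Fubini's theorem, for almost every $X$ the set

$$\{\ell:(X,\sqrt\ell\,\sigma_0(X))\in\mathcal N\}$$

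is null. Since $\sigma_0$ is Borel, a second application of Fubini's theorem proves (a).

(b) By the implicit function theorem, the M-scale is continuously differentiable in $(X,\tau)$ at samples in general position. By Lemma 2.1, its minimum $\sigma_0^2(X)$ is locally a minimum over a fixed compact set, and so it is locally Lipschitz. The same is then true of the minimum value $m(X)$ of the MM-criterion. By Rademacher's theorem, we may assume that both functions are differentiable at $X$.

Let $\theta_0$ be an S-estimate, and write $q_0=q_{\theta_0}$. Let $\theta\ne\tilde\theta$ be MM-estimates. A differentiable function that lies above another and touches it at $X$ has the same gradient there. Thus $\nabla\sigma_0^2$ is a multiple of $\nabla_XR(X,\theta_0)$. Likewise, $\nabla m$ differs from each of $\nabla_XR(X,\theta)$ and $\nabla_XR(X,\tilde\theta)$ by a multiple of $\nabla\sigma_0^2$. Hence, for some $\kappa$,

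$$\nabla_XR(X,\theta)-\nabla_XR(X,\tilde\theta)=\kappa\nabla_XR(X,\theta_0).$$

Every observation with $q(x_i)<1$ is therefore a critical point of one of the polynomials

$$P=(1-q)^3-e_1(1-\tilde q)^3-e_2\kappa(1-q_0)^3,\qquad e_1,e_2\in\{0,1\}.$$

We claim that none of these is constant. This is clear if only the first term is present.

If exactly two terms are present, write $P=A^3-B^3=(A-B)(A^2+AB+B^2)$ with $A=1-q$. The second factor is at least $3A^2/4$, so $P$ can be constant only if $A=B$. This would give $\theta=\tilde\theta$ or $\theta=\theta_0$. The latter is impossible because $\ell>1$.

If all three terms are present and $P$ is constant, the terms of degree six give

$$(x'V^{-1}x)^3-(x'\tilde V^{-1}x)^3=\kappa(x'V_0^{-1}x)^3,\qquad\kappa\ne0.$$

Then $V^{-1}-\tilde V^{-1}$ is definite, which contradicts $\det V=\det\tilde V$. The claim follows.

At least $3d+2$ observations have $q(x_i)<1$. Apply Lemma A.3 to the polynomials $\|\nabla P\|^2$. The $3d+1$ parameters are the three locations, the three inverse scatter matrices and $\kappa$. This proves (b).

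(c) By Lemma A.2, two estimates satisfy

$$(1-q)_+^2\,\frac{dq}{dx}=a\,(1-\tilde q)_+^2\,\frac{d\tilde q}{dx}$$

at every observation, for some $a>0$. At least seven observations have $q<1$, so both sides are nonzero at six or more points. The two polynomials of degree five obtained by dropping the positive parts therefore coincide. Comparing their roots gives $\theta=\tilde\theta$. □

The proofs for Section 4 use two more lemmas. Let $\nu$ be the probability measure on $(0,\infty)$ with $\rho(s)=\nu((0,s))$, so that

$$1-\rho(q)=\int 1\{q\le s\}\,\nu(ds). \tag{9}$$

**LEMMA A.4.** *Let $F$ be absolutely continuous, and put $\gamma_0=\min(\varepsilon,1-\varepsilon)/2$. There is a compact $K\subset\Theta$ that contains all S- and CM-functionals at every distribution $G$ satisfying $|G(E)-F(E)|\le\gamma_0$ for all closed ellipsoids $E$. The set $\mathcal M$ is nonempty and compact.*

**PROOF.** By (9), the expectations of $\rho(q)$ under $F$ and $G$ differ by at most $\gamma_0$. Fix $\theta_0$ with $E_F\,\rho(q_{\theta_0})\le\varepsilon/2$. It is feasible at $G$, so we need only consider feasible $\theta$ with $\det V\le e^{2c}\det V_0$.

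These satisfy $E_F\,\rho(q)\le(1+\varepsilon)/2$. If $\rho(s_1)>(1+\varepsilon)/2$, then $F\{q\le s_1\}$ is bounded away from zero. Thin slabs have uniformly small $F$-measure, by tightness and absolute continuity. The eigenvalues of $V$ are therefore bounded below, and hence also above. Tightness then bounds $\mu$. The last assertion follows because $E_F\,\rho(q_\theta)$ is continuous in $\theta$. □

**LEMMA A.5.** *Let $\tau(\theta)\ne\tau(\tilde\theta)$. There are $\gamma>0$, neighborhoods $U\ni\theta$ and $\tilde U\ni\tilde\theta$, and open balls $B_1,B_2,B_1^+,B_2^+$ with the following property. Replacing a pair of observations in $B=B_1\times B_2$ by a pair in $B^+=B_1^+\times B_2^+$ raises $R$ by at least $\gamma$ throughout $U$, and lowers $R$ by at least $\gamma$ throughout $\tilde U$.*

**PROOF.** Take $s^*>0$ in the support of $\nu$. Since the locations or shapes differ, $\tilde q$ is not constant on the surface $\{q=s^*\}$. Perturbing two points of this surface gives $z_1$ and $z_1^+$ with

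$$q(z_1)<s^*<q(z_1^+),\qquad\tilde q(z_1^+)<\tilde q(z_1).$$

In the same way, there are $z_2$ and $z_2^+$ with

$$\tilde q(z_2^+)<s^*<\tilde q(z_2),\qquad q(z_2)<q(z_2^+).$$

These inequalities hold with a fixed margin on small neighborhoods of the points and the parameters. Since $\rho(s)<\rho(t)$ whenever $s<s^*<t$, the lemma follows. □

**PROOF OF THEOREM 4.1.** (a) We may assume that $n$ is large and that $k\le\sqrt n$. Ellipsoids form a Vapnik–Chervonenkis class. The probability that their empirical measures deviate from $F$ by more than a fixed amount is therefore exponentially small [van der Vaart and Wellner (1996), Section 2.14]. Outside such an event, Lemma A.4 places all the estimates under consideration in $K$.

Consider the pairs in $K\times K$ whose values of $\tau$ are at least $\delta$ apart. They are covered by finitely many sets $U\times\tilde U$ from Lemma A.5. Fix one of these sets. Let $T$ be the event that some alteration of at most $k$ observations has an estimate in $U$, and that some such alteration has an estimate in $\tilde U$. This event is analytic, and it suffices to bound $P(T)$.

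Split the observations into $\lfloor n/2\rfloor$ pairs, with possibly one left over. For some $0<b\le1$,

$$F\otimes F=\tfrac b2(G+G^+)+(1-b)G^0,$$

where $G$, $G^+$ and $G^0$ are distributions, and the first two are concentrated on $B$ and $B^+$. We may thus generate each pair as follows. With probability $b$, draw one candidate from $G$ and one from $G^+$, and let a fair bit choose between them, with $1$ choosing the second. Otherwise draw from $G^0$. The number $N$ of bits is binomial with parameters $\lfloor n/2\rfloor$ and $b$.

Condition on everything except the bits. The function $\rho$ has countably many discontinuities. By Lemma A.3, almost surely each of the $2^N$ possible samples has the following property: for every $\theta$, at most $d$ of the values $q_\theta(x_i)$ are discontinuities of $\rho$.

Suppose that two bit strings lie in $T$, and that the second is obtained from the first by changing $j$ zeros to ones. Let $Y$ be an alteration of the first sample with an estimate $\tilde\eta\in\tilde U$. Let $Y^+$ be an alteration of the second with an estimate $\eta\in U$. Since $0\le\rho\le1$,

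$$R(Y,\eta)\le R(Y^+,\eta)-\Delta,\qquad R(Y^+,\tilde\eta)\le R(Y,\tilde\eta)-\Delta,\qquad\Delta=j\gamma-2k.$$

Suppose that $\Delta>d+k$. Then (8) holds, which is impossible for CM-estimates. For S-estimates the two determinants are equal, and $\eta$ satisfies the constraint at $Y$ with slack at least $\Delta$. At most $d+k$ points of $Y$ lie at discontinuities. A sufficiently small reduction of the scale of $\eta$ therefore preserves feasibility, which is again a contradiction. Hence $j\le D=(3k+d)/\gamma$.

We finish with the chain argument of Erdős (1945) and Lubell (1966). Every maximal chain in $\{0,1\}^N$ contains at most $D+1$ strings of $T$. A uniformly chosen maximal chain contains any given string with probability at least $1/\binom N{\lfloor N/2\rfloor}$. The conditional probability of $T$ is therefore at most

$$(D+1)\binom N{\lfloor N/2\rfloor}2^{-N}\le\frac{D+1}{\sqrt{N+1}}.$$

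Since $E(N+1)^{-1}\le2/(bn)$, Jensen's inequality gives $P(T)\le(D+1)\sqrt{2/(bn)}$.

(b) Let $\rho$ increase strictly on an open interval $I\subset(0,\infty)$. By continuity and full support, $F\{q_\theta\in I\}$ is bounded away from zero on $K$. Apart from an event of exponentially small probability, every S-estimate therefore lies in $K$ and has at least $p+4$ distances in $I$. Lemma 2.2 and Theorem 3.1 now apply. □

**PROOF OF THEOREM 4.2.** In case (i), $\lambda(\theta)=E_F[q\rho'(q)]$. In case (ii), let $f$ be the density. Then (9) and polar coordinates give

$$\lambda(\theta)=\tfrac12(\det V)^{1/2}\int s^{p/2}\int_{\|u\|=1}f(\mu+s^{1/2}V^{1/2}u)\,du\,\nu(ds).$$

In both cases $\lambda$ is continuous and positive.

Write $V=e^t\Gamma$. The equation $E_F\,\rho(e^{-t}q_\tau)=\varepsilon$ has a unique root $t(\tau)$, which is continuous in $\tau$. The set $\mathcal M$ corresponds to the minimizers of $t(\tau)$. Let $t_n(\tau)$ be the logarithm of the sample M-scale (2). By Lemma A.4, we may restrict $\tau$ to a compact set.

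The bounded functions $\rho(q_\theta)$ are a monotone transform of a subset of a finite-dimensional vector space. They therefore form a Donsker class [van der Vaart and Wellner (1996), Section 2.6]. They also depend continuously on $\theta$ in $L^2(F)$. Let $\mathbb G_n(\tau)$ be the empirical process at $\rho(e^{-t(\tau)}q_\tau)$, and let $\lambda(\tau)$ be the corresponding value of $\lambda$. Uniformly in $\tau$ and in bounded $u$,

$$\sqrt n\Big\{\frac1n\sum_i\rho\big(e^{-t(\tau)-u/\sqrt n}q_\tau(x_i)\big)-\varepsilon\Big\}=\mathbb G_n(\tau)-\lambda(\tau)u+o_P(1).$$

Take $u$ slightly above and slightly below $\mathbb G_n/\lambda$, and use (4). This gives

$$Z_n:=\sqrt n(t_n-t)=\mathbb G_n/\lambda+o_P(1)$$

uniformly in $\tau$. Hence $Z_n$ converges weakly to a continuous Gaussian process whose restriction to $\mathcal M$ is $Z$. Expansions of this kind are familiar in stochastic programming [Shapiro (1991)].

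Distinct points of $\mathcal M$ differ in location or shape. By Lemma A.5 and full support, the function $\rho(q)/\lambda(\theta)-\rho(\tilde q)/\lambda(\tilde\theta)$ is not almost surely constant. Thus $\operatorname{Var}\{Z(\theta)-Z(\tilde\theta)\}>0$ whenever $\theta\ne\tilde\theta$. A continuous Gaussian process on a compact metric space with this property almost surely has a unique minimizer [Kim and Pollard (1990), Lemma 2.6].

Pass to a representation in which $Z_n$ converges uniformly, almost surely. The estimate $\hat\tau_n$ minimizes $\sqrt n\{t(\tau)-\min t\}+Z_n(\tau)$. Comparison with $\tau(\theta^*)$ shows that every limit point of $\hat\tau_n$ minimizes $t$, and that it minimizes $Z$ among the minimizers of $t$. Hence $\hat\tau_n\to\tau(\theta^*)$ and $t_n(\hat\tau_n)\to\min t$. □

**PROOF OF THEOREM 4.3.** Feasibility at $F_w$ means that $g(w,\theta)\le0$, where

$$g(w,\theta)=\sum_jw_j\{E_{H_j}\rho(q_\theta)-\varepsilon\}.$$

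This function is continuous on $\ell^1\times\Theta$. Distinct S-functionals differ in location or shape. All such pairs are covered by countably many sets $U\times\tilde U$ from Lemma A.5.

Fix one of these sets. Choose four of the $H_j$ that are nearly concentrated on $B_1,B_2,B_1^+,B_2^+$, respectively. Let $v$ subtract one unit of weight from each of the first two and add one unit to each of the last two. Along $v$, the function $g$ increases strictly on $U$ and decreases strictly on $\tilde U$. By the argument following (8), each line parallel to $v$ contains at most one $w$ with solutions in both sets. Only finitely many coordinates move, and they have a joint density given the others. Fubini's theorem gives almost sure uniqueness.

For the second assertion, put $\Psi=(g,\partial g/\partial\tau)$. We claim that the vectors $\partial\Psi/\partial w_j$, which depend only on $\theta$, span $\mathbb R^d$. Suppose that $(a,\dot\tau)$ annihilates them all. Approximating point masses gives

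$$a\{\rho(q(x))-\varepsilon\}+\rho'(q(x))\dot q(x)=0\qquad\text{for all }x.$$

Taking $x$ large gives $a=0$. Then $\dot q$ vanishes on an open set, so $\dot\tau=0$. This proves the claim.

For each $J$, condition on the weights beyond the first $J$. Apply the consequence of Sard's theorem stated above on the open set of $\theta$ where the first $J$ vectors span $\mathbb R^d$. These sets cover $\Theta$. Hence, almost surely, $\partial\Psi/\partial\theta$ is nonsingular at every root, and in particular at the S-functional.

For such a $W$, Theorem 4.2 gives consistency. The estimates solve (3). The summands of (3) are bounded and locally Lipschitz in $\theta$, uniformly in the observation, and their expectation has a nonsingular derivative at the functional. Asymptotic normality follows from Theorem 5.21 of van der Vaart (1998). □

**PROOF OF THEOREM 5.1.** Choose a smooth nondecreasing $\rho$ with $\rho(0)=0$ and

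$$\rho(1)\le0.1/p,\qquad\rho(1.05^{2/p})=0.3,\qquad\rho(1.44)=0.4,\qquad\rho=1\text{ on }[1.5,\infty).$$

For (a), take $\rho=0$ on $[0,1]$. For (b), take $\rho$ strictly increasing on $[0,1.5]$.

Let $n=2m+1$. We construct a sample in general position that consists of three groups:

- The vertices $v_0,\dots,v_p$ of a regular simplex inscribed in the unit sphere.
- $m-p$ central points of norm less than $1/(5\sqrt p)$. There are none in case (b).
- $m$ remote points, chosen so that every simplex of observations with a remote vertex has volume greater than $M$.

The remote points can be chosen one at a time, each far from all hyperplanes spanned by earlier points. We take $M$ to be the volume of $\{q\le1.5\}$ when $\det V=e^c$.

Feasibility means that $R\le m+1/2$. At a feasible $\theta$, the ellipsoid $\{q<1.5\}$ thus contains at least $m+1\ge p+1$ observations. If $\det V\le e^c$, it contains no remote point, so the remote points contribute exactly $m$ to $R$. Every feasible $\theta$ with $\det V\le1$ therefore belongs to

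$$\mathcal C=\Big\{\theta:\det V\le1,\ \sum_{j=0}^p\rho(q(v_j))\le1/2\Big\}.$$

Conversely, let $\theta\in\mathcal C$. The vertices have mean $0$ and second moment matrix $I/p$, so

$$q(0)+\frac1p\operatorname{tr}V^{-1}=\frac1{p+1}\sum_jq(v_j)<1.5.$$

Since $\det V\le1$, we have $\operatorname{tr}V^{-1}\ge p$. Hence $q(0)<1/2$ and $\operatorname{tr}V^{-1}<1.5p$. At each central point,

$$\sqrt q<\sqrt{1/2}+\sqrt{1.5}/5<1,$$

so its loss is zero. Thus $\mathcal C$ is exactly the set of feasible points with $\det V\le1$, and on it $R=m+\sum_j\rho(q(v_j))$. The set $\mathcal C$, and both criteria on it, are invariant under the symmetry group of the simplex.

A point of $\mathcal C$ that is fixed by this group has the form $(0,\sigma^2I)$. It satisfies $\rho(\sigma^{-2})\le1/4$, and hence

$$\det V>1.05^{-2}. \tag{10}$$

Let $A$ be the affine map that fixes $v_1,\dots,v_p$ and sends $v_0$ to $1.2v_0$. Its determinant is $(1.2p+1)/(p+1)\ge1.1$. The point $\theta_1$ defined by $q_{\theta_1}(x)=\|Ax\|^2$ lies in $\mathcal C$ and has $\det V_1\le1.1^{-2}$. The S-estimates therefore form a nonempty invariant subset of $\mathcal C$, and by (10) this subset contains no fixed point. It must have at least two elements.

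For a CM-estimate, comparison with $\theta_1$ first gives $\det V\le e^c$, so that $R\ge m$. A second comparison gives, for $n\ge11c$,

$$\tfrac12\log\det V\le\frac c{2n}-\log1.1<-\log1.05.$$

The same conclusion follows.

Finally, take any nearby sample, and apply the affine map that returns its first $p+1$ points to $v_0,\dots,v_p$. The conditions on the other points are open, so they still hold. By affine equivariance, the estimates are nonunique on an open set of samples. □
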